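# Introducing Delays Without Planning: An Exactly Solvable Rule for Lifelong Traffic on One-Way Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lifelong Multi-Agent Path Finding (MAPF) when routes are fixed and collisions may be avoided only by delaying agents. Routes are arbitrary simple paths in a one-way graph with $N$ vertices. Requests are Poisson, agents are off the graph before and after their trips, and a full cycle of agents may rotate.

We give a rule that performs no search and does not know the request rates. The Markov chain behind it is exactly solvable: its stationary law is a product measure conditioned on the absence of cycles. We deduce that, for an absolute constant $c>0$, the rule sustains every demand of load at most $c/\log^2N$ per vertex, even if every move suffers an independent unexpected delay with a geometric tail. No controller sustains a load above $1$. On connected bridgeless undirected maps of maximum degree $\Delta$ with uniform requests, suitable fixed routes bring the rule within a factor $O(\Delta\log^3N)$ of the throughput of the best replanning controller.

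## 1 Introduction

In Multi-Agent Path Finding, agents must travel through a graph without colliding. Plans rarely survive execution, because agents fall behind. Kottinger et al. (2023) proposed to respond by keeping every path and adding waits, a problem they call *Avoiding Collisions by Introducing Delays* (ACID). They proved that minimizing the added waits is APX-hard. In their experiments waiting competed well with replanning, but optimal repair stopped scaling once several agents were delayed.

In a running fleet, new trips keep arriving and every agent is delayed again and again. This raises a more basic question: *how much traffic can be carried by introducing delays alone, and does it require planning at all?*

A vertex serves at most one agent per step, but it is unclear whether this bound can be approached. A waiting agent blocks its vertex, agents in a corridor cannot overtake, and two routes may meet many times. Each wait can therefore cause others, and the resulting correlations are hard to control.

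We show that on one-way graphs with Poisson requests, a simple rule comes within a factor $O(\log^2N)$ of the bound. At random times an agent advances and *pushes* the chain of agents in its way, each along its own route. Whenever agents block one another in a cycle, the cycle rotates, until the configuration has *settled*. For this rule, the correlations can be computed exactly.

**Example 1 (A corridor).** Suppose there is one route, agents enter at rate $\lambda$, and each agent starts pushes at rate $1$. In equilibrium, vertices are occupied independently with probability $\lambda/(1+\lambda)$. The reason is that a push can be undone in exactly one way once we know where it ended.

**Example 2 (A triangle).** Take the routes $uv$, $vw$ and $wu$, each with rate $\lambda$. If three agents stand at the starts of these routes, no push is possible and the triangle must rotate. Rotations hide where a push came from, so the argument of Example 1 fails. Nevertheless, the equilibrium is again a product measure, with this one configuration removed.

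In general, one rotation can create further cycles, so a single push can set off a long cascade. Our contributions are as follows.

- We find the stationary law of the process for all simple routes on all one-way graphs (Theorem 1).
- We turn the process into a collision-free, unit-speed controller that sustains Poisson demands of load $c/\log^2N$ under independent unexpected delays. In the long run, almost all travel times are within a polylogarithmic factor of route length, and almost all decisions depend only on data within distance $O(\log N)$ (Theorem 2).
- For uniform requests on connected bridgeless maps of bounded degree, we show that replanning can improve on the throughput of suitable fixed routes by at most a factor $O(\log^3N)$ (Theorem 3).

**Related Work:** Abrahamsen et al. (2023) study when agents on given paths can be coordinated at all. Robust plans (Atzmon et al. 2020) and dependency-graph execution (Hönig et al. 2019) tolerate delays, but rely on a planner. Pushing is the basic move of PIBT (Okumura et al. 2022), which reroutes agents and guarantees that they reach their goals. SPIN (Ramrakhyani, Gratz, and Krishna 2018) resolves deadlocks in chip networks by rotating cycles. We borrow both moves. Recent work treats deadlock avoidance on one-way floors (Lin et al. 2026) and decentralized lifelong planning (DeWeese, Li, and Qu 2026).

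In packet routing, fixed paths can be scheduled offline within a constant factor of optimal (Leighton, Maggs, and Rao 1994), even with two buffer places per edge (Scheideler 1998). Such buffers permit overtaking, which MAPF does not. Local online protocols are known with constant buffers on leveled networks (Leighton et al. 1994), and with larger buffers on general paths (Ostrovsky and Rabani 1997). We know of no published polylogarithmic throughput guarantee for arbitrary one-way routes with one place per vertex.

Product-form laws are classical for queueing networks with unbounded buffers (Kelly 1979). With finite buffers they require special structure, such as reversible routing, backward traffic equations (Boucherie 1995), or jobs that jump over full stations (van Dijk 1988; Balsamo, Harrison, and Marin 2010). On a line our process is the PushTASEP (Spitzer 1970; see Ayyer and Martin 2023). On acyclic graphs Theorem 1 is a variant of the jump-over product form.

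The new case is that of graphs with cycles, where a jump need not correspond to a legal motion. Our proof adapts cycle popping (Wilson 1996) and cycle pushing for rotor walks (Giacaglia et al. 2012). In those settings each vertex has its own sequence of pointers, whereas here the pointers travel with the agents.

## 2 Problem Statement

Let $G=\langle V,E\rangle$ be a directed graph with $N\ge2$ vertices. We assume that $G$ is *one-way*: no two distinct vertices are joined in both directions. A *route* is a simple directed path $r=r_1\ldots r_{|r|}$, and $R$ is a finite set of routes.

Requests for the routes arrive as independent Poisson processes, with rate $\mu_r>0$ per step for route $r$. Each request creates an agent, which waits off the graph. The agent *advances* by entering $r_1$, by moving from $r_j$ to $r_{j+1}$, or by leaving the graph from $r_{|r|}$. In each step, every agent advances or stays, and no two agents may end the step on the same vertex. As in ACID, an agent may enter a vertex that is being vacated, so chains and cycles of agents can move together. Edge collisions cannot occur, because $G$ is one-way.

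We model unexpected delays as follows. Before each advance, the controller must call the agent. The agent becomes ready $\xi\in\{0,1,2,\ldots\}$ steps later and stays ready until it is moved. The delays $\xi$ are identically distributed and independent of one another and of everything else, with $\Pr[\xi\ge k]\le3^{-k}$. In particular, $\mathbb E\,2^\xi\le2$.

**Problem 1 (Lifelong ACID).** Decide online which agents advance, so that every request is served and the number of unfinished requests at time $T$ is $o(T)$ almost surely.

A controller that does this *sustains* the demand. The *load* of the demand is
$$\rho=\max_{v\in V}\sum_{r\ni v}\mu_r .$$
No controller sustains $\rho>1$, and a trip along $r$ takes at least $|r|$ steps.

## 3 Stationary Law of Push-and-Settle

We first define a continuous-time process in which moves are instantaneous. Section 4 converts it to unit speed.

An agent at the $j$-th vertex of route $r$ has *type* $(r,j)$. Its *forward pointer* is $r_{j+1}$ and its *backward pointer* is $r_{j-1}$, where $r_0=r_{|r|+1}=\mathsf{out}$. A *configuration* $x$ records which vertices are occupied and the type at each. Let $|x|$ be its number of agents and $h(x)$ the sum of their indices $j$.

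A *forward cycle* is a cycle of forward pointers, and a *backward cycle* is a cycle of backward pointers. *Rotating* a forward cycle advances all its agents and leaves a backward cycle on the same vertices. Conversely, any backward cycle can be *unrotated*. A configuration is *settled* if it has no forward cycle.

**Lemma 1.** *Repeatedly rotating forward cycles of a configuration $y$, in any order, leads to the same settled configuration $\bar y$. It has the same occupied vertices as $y$.*

*Proof.* Rotations preserve the occupied set and increase the bounded quantity $h$, so they terminate. Two distinct forward cycles are disjoint, so both can be rotated, in either order, with the same result. Uniqueness follows by downward induction on $h$. ∎

Fix rates $\lambda_r>0$, and write $\Lambda=\sum_r\lambda_r$ and $\lambda(v)=\sum_{r\ni v}\lambda_r$. The *push-and-settle process* is a Markov chain on settled configurations, driven by independent Poisson *triggers*:

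- Each vertex *rings* at rate $1$, and its occupant, if any, must advance.
- Each route $r$ has *entries* at rate $\lambda_r$, at which a new agent must advance to $r_1$.

If the agent's next vertex is occupied, that occupant must advance too, and so on. Since there is no forward cycle, this chain reaches an empty vertex or $\mathsf{out}$. All its agents advance together, which we call a *push*. The result $y$ is then replaced by $\bar y$. For definiteness, we number the vertices and rotate first the cycle with the smallest vertex.

The *end* of a push is the empty vertex that it fills or, if an agent leaves, that agent's route. The key fact is that the end suffices to undo the entire transition.

**Lemma 2.** *Let $z$ be settled, and let $e$ be an occupied vertex of $z$ or a route. Exactly one pair, consisting of a settled configuration and a trigger, has a push with end $e$ whose result settles to $z$.*

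*Proof sketch.* Follow backward pointers from $e$, and unrotate every backward cycle that is encountered. Eventually the walk becomes a simple path, along which a push can be undone. This unrotates exactly the right cycles: with fewer the push cannot be undone, and with more the earlier configuration is not settled. The complete proof is in Section 7.1. ∎

**Theorem 1.** *For any finite set of routes in a one-way graph and any positive rates, the push-and-settle process is irreducible. Its stationary law on settled configurations is*
$$\pi(x)=\frac{w(x)}{Z},\qquad w(x)=\prod_{(r,j)\text{ in }x}\lambda_r ,$$
*where $Z$ is a normalizing constant. Consequently, for any types $(r^1,j_1),\ldots,(r^k,j_k)$,*
$$\pi(\text{distinct agents of these types are present})\le\lambda_{r^1}\cdots\lambda_{r^k}.\tag{1}$$

*Proof.* We verify the balance equation at $z$, counting self-transitions on both sides. The flow out of $z$ is $w(z)(|z|+\Lambda)$.

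Only entries and exits change the weight. Hence a transition into $z$ whose end is a vertex carries flow $w(z)$, whether it starts with a ring or an entry. A transition whose end is a route $r$ carries flow $w(z)\lambda_r$. By Lemma 2, the flow into $z$ is also $w(z)(|z|+\Lambda)$.

Rings lead from every state to the empty configuration, so there is only one closed class. Since $w$ is positive and stationary, no state is transient. Finally, deleting the agents listed in (1) is an injection into the settled configurations that divides the weight by $\lambda_{r^1}\cdots\lambda_{r^k}$. ∎

**Remark 1 (Exact formulas).** Let $\mathbf e_v$ be the unit vector of $v$, let $\mathbf e_{\mathsf{out}}=0$, and set
$$M=I+\sum_{r}\sum_{j=1}^{|r|}\lambda_r\,\mathbf e_{r_j}(\mathbf e_{r_j}-\mathbf e_{r_{j+1}})^{\top}.$$
If empty vertices point to $\mathsf{out}$, settled configurations are spanning trees directed toward $\mathsf{out}$. The matrix-tree theorem therefore gives $Z=\det M$. Differentiating in the weight of one type shows that $(r,j)$ is present with probability $\lambda_r(\mathbf e_{r_j}-\mathbf e_{r_{j+1}})^{\top}M^{-1}\mathbf e_{r_j}$.

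## 4 MAPF Formulation of Push-and-Settle

Each push or rotation, which we call an *operation*, is a legal MAPF step. To obtain high throughput we must execute many operations in parallel.

### 4.1 Rounds and Clusters

For a sufficiently large absolute constant $K$, set
$$\tau=10^{-6},\qquad \sigma=\lceil K\log_2N\rceil,\qquad B=6\sigma^2 .$$
The controller simulates push-and-settle from the empty configuration. It generates the rings itself, and treats a request at real time $t$ as an entry at *virtual* time $t\tau/B$. Thus $\lambda_r=\mu_rB/\tau$. *Round* $j$ is the virtual interval $[(j-1)\tau,j\tau)$, whose operations are known by real time $jB$.

The *agents of a round* are those present at its start and those entering during it. An agent's *start type* is its type at the start of the round, or $(r,1)$ if it enters. Its *trace* is the part of its route that it occupies during the round, including positions between operations.

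Link two agents if their traces intersect, and call the connected components *clusters*. The *territory* of a cluster is the union of its traces. For $U\subseteq V$, let $k(U)$ be the number of rings in $U$ during the round.

**Lemma 3.** *(a) Every transition moves agents of only one cluster. If $A$ is a union of clusters, deleting all other agents of the round does not change the motion of $A$.*

*(b) A cluster with $m$ agents and territory $U$ satisfies $|U|\le m+k(U)$.*

*Proof.* (a) Consecutive agents in an operation have intersecting traces. Each rotated cycle contains an agent that moved earlier in the same transition, since the preceding configuration was settled. This proves the first claim.

For the second, use induction over the triggers. A trigger that moved no agent of $A$ still moves none after the deletion. A trigger that moved agents of $A$ has the same chain, the same end and the same rotations, because deletion creates no cycles.

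(b) Each initial agent contributes one vertex to $U$. A rotation adds no new vertex, and a push adds at most one. Each push of the cluster is caused by the entry of one of its agents or by a ring in $U$. ∎

**The rule.** Execution of round $j$ starts at real time $jB$, or when round $j-1$ finishes if that is later. All clusters work in parallel. Each performs its operations in order, by calling the agents involved, waiting until all are ready, and advancing them in one step.

Territories are disjoint, so the execution is collision-free whatever the unexpected delays are. These delays do not affect the simulation.

### 4.2 Throughput, Travel Time and Locality

We bound the clusters through a notion that does not refer to the dynamics. A *witness* consists of $m\ge1$ agents of the round and, for each, a nonempty segment of its route beginning at its start vertex. We require that the intersection graph of the segments is connected, and that their union $U$ satisfies
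$$|U|\le2\,(m+k(U)).$$
The *size* of the witness is $m+|U|$. By Lemma 3, every cluster is a witness. The factor $2$ will let us compare two simulations.

**Lemma 4.** *Suppose that $\lambda(v)\le\tau/2$ for all $v$, and that a round starts with law $\pi$. For every vertex $v$ and integer $s\ge1$, the probability that some witness of size at least $s$ has $v\in U$ is at most $(2\lambda(v)/\tau)\,2^{-s}$.*

The proof is in Section 7.2. It needs no bound on degrees, route lengths or the number of times two routes meet.

Below, a *long-run fraction* is the limit superior, as the time horizon grows, of the ratio of expected counts.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every instance of Lifelong ACID with $\rho\le c/\log^2N$.*

1. *The rule sustains the demand.*
2. *Except for a long-run fraction $N^{-10}$ of the requests, a request for route $r$ is completed within $O\big((|r|+\log N)\log^2N\big)$ steps of its arrival.*
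3. *Except for a long-run fraction $N^{-10}$ of the rounds, round $j$ finishes by time $(j+1)B$ and is local. That is, for every vertex $v$, the cluster visiting $v$ and its operations are obtained by simulating only the agents that start within undirected distance $\sigma$ of $v$. This simulation reads at most $\sigma$ vertices of each route.*

*Proof sketch.* By Lemma 4, all clusters of a typical round have size $O(\log N)$. Routes are simple, so each cluster makes $O(\log^2N)$ advances, which fit into $B$ steps. In virtual time, every agent advances at rate at least $1$. If the local and global simulations disagreed at $v$, their clusters would combine into a large witness. The complete proof is in Section 7.3. ∎

**Remark 2 (Scope).** Item 3 describes which information determines the moves. Exceptional rounds may require global coordination. We also do not bound the time needed to approach equilibrium. If the rates are known, the simulation can start in equilibrium, using fictitious agents drawn from $\pi$.

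## 5 Comparison with Replanning

We now allow a competing controller to move agents along arbitrary walks in an undirected graph $H$, subject to vertex and edge collisions and with no unexpected delays. Requests arrive at rate $\alpha$ for each ordered pair of distinct vertices. Let $\alpha^*$ be the supremum of the rates that such controllers sustain.

We use two published results.

- **Seymour (1981).** Every bridgeless graph has an orientation carrying a circulation with all values in $\{1,\ldots,5\}$.
- **Leighton and Rao (1999).** Consider a directed graph with $N$ vertices and unit capacities, in which every set $S$ has at least $\varphi|S|(N-|S|)$ outgoing arcs. Then $\Omega(\varphi/\log N)$ units of flow can be routed simultaneously between all ordered pairs.

**Theorem 3.** *Let $H$ be a connected bridgeless simple graph with $N\ge3$ vertices and maximum degree $\Delta$. There are a one-way orientation of $H$ and, for each ordered pair, a distribution on routes with the following property. If each request draws its route independently, the conclusions of Theorem 2 hold whenever*
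$$\alpha\le \frac{c'\,\alpha^*}{\Delta\log^3N},$$
*where $c'>0$ is an absolute constant.*

*Proof.* Let $d(S)$ be the number of edges between $S$ and its complement. An edge carries at most one agent per step, so $\alpha^*|S|(N-|S|)\le d(S)$.

In Seymour's orientation, equal amounts of circulation enter and leave $S$. Thus there are at most five times as many incoming arcs as outgoing arcs, and at least $d(S)/6$ arcs leave $S$. By Leighton and Rao, we can route $f=\Omega(\alpha^*/\log N)$ units between all pairs.

Decompose these flows into simple paths, and choose paths in proportion to their flow. The resulting request streams are independent and Poisson. Each arc carries rate at most $\alpha/f$, so $\rho\le\Delta\alpha/f$. Theorem 2 now applies. ∎

## 6 Conclusion

On one-way routes with Poisson requests, delays alone recover the capacity of the graph up to a factor $O(\log^2N)$, and choosing them requires no search. The proof rests on an exact stationary law that survives arbitrary cascades of rotations.

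Our constants are far too conservative for direct use, and we have not evaluated the rule experimentally. We do not know whether a constant load can always be sustained, even by a centralized controller.

## 7 Technical Appendix

### 7.1 Proof of Lemma 2

Fix $z$ and $e$. Let $u_0=e$ if $e$ is a vertex, and let $u_0$ be the last vertex of $e$ if $e$ is a route. We consider configurations $y$ with $\bar y=z$, all of which have the same occupied vertices.

The *walk* of $y$ starts at $u_0$ and follows backward pointers as long as its current vertex is occupied. Let $Q(y)$ be the set of occupied vertices that it visits. We call $y$

- *open* if the walk reaches an empty vertex or $\mathsf{out}$, and so enters no backward cycle;
- *anchored* if every forward cycle of $y$ meets $Q(y)$.

**Step 1: undoing the push.** A push is defined in any configuration, settled or not, provided that its chain enters no cycle. We claim that $y$ results from a push with end $e$ if and only if $y$ is open, and that the earlier configuration $x$ and the trigger are then unique.

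Suppose that such a push produces $y$. The walk of $y$ retraces its chain. It stops at the vertex that rang, which is now empty, or at $\mathsf{out}$ if the trigger was an entry. Thus $y$ is open, and $Q(y)$ holds exactly the agents that advanced and are still on the graph. This determines $x$ and the trigger.

Conversely, let $y$ be open. Move every agent on $Q(y)$ one step back, removing an agent that moves back to $\mathsf{out}$. The vertex $u_0$ is now empty. If $e$ is a route $r$, place an agent of type $(r,|r|)$ there. Call the result $x$. If the walk stopped at an empty vertex, a ring there takes $x$ to $y$. If it stopped at $\mathsf{out}$, the entry of the removed agent does. In both cases the push has end $e$, which proves the claim.

The configurations $x$ and $y$ differ only on the walk. From any vertex of the walk, the forward pointers of $x$ lead to an empty vertex or to $\mathsf{out}$. Hence the forward cycles of $x$ are exactly the forward cycles of $y$ that avoid $Q(y)$. In particular, $x$ is settled if and only if $y$ is anchored.

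It remains to show that exactly one $y$ with $\bar y=z$ is both open and anchored.

**Step 2: existence.** Let $y_0=z$. If $y_i$ is not open, its walk consists of a possibly empty path $P$ followed by a backward cycle $\gamma$. Unrotate $\gamma$ to obtain $y_{i+1}$. This decreases $h$, so the sequence ends at an open configuration $y_p$. No earlier member is open, and all members settle to $z$.

We show by induction that every $y_i$ is anchored. This holds for $y_0$, which has no forward cycle. The walk of $y_{i+1}$ still traverses $P$ and reaches $\gamma$, so it meets the new forward cycle $\gamma$. Any other forward cycle of $y_{i+1}$ is disjoint from $\gamma$, and was therefore a forward cycle of $y_i$. It meets $Q(y_i)=P\cup\gamma$, so it meets $P\subseteq Q(y_{i+1})$.

**Step 3: uniqueness.** We show by downward induction on $h(y)$ that every anchored $y$ with $\bar y=z$ is one of $y_0,\ldots,y_p$. If $y$ has no forward cycle, then $y=z=y_0$.

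Otherwise, the walk of $y$ meets every forward cycle. Choose the forward cycle $\gamma$ whose *first* visit by the walk comes *last*, and let $P$ be the part of the walk before that visit. Then $P$ avoids $\gamma$ and meets every other forward cycle of $y$.

Rotate $\gamma$ to obtain $y'$. The walk of $y'$ follows $P$ and then goes around the backward cycle $\gamma$, so $Q(y')=P\cup\gamma$. A forward cycle of $y'$ either meets $\gamma$, or is another forward cycle of $y$ and meets $P$. Thus $y'$ is anchored. It settles to $z$ by Lemma 1, and $h(y')>h(y)$.

By induction, $y'=y_i$ for some $i$. Since the walk of $y'$ enters $\gamma$, the next member of the sequence is obtained by unrotating $\gamma$. Hence $y=y_{i+1}$.

The only open member of the sequence is $y_p$, which completes the proof. ∎

### 7.2 Proof of Lemma 4

Fix $m,u\ge1$, and consider witnesses with $m$ agents, $|U|=u$ and $v\in U$. We encode each by a record and take a union bound over records.

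**Encoding.** Maintain a list of discovered vertices, initially $(v)$. Process the agents one at a time, choosing the next agent and its *link vertex* as follows.

- **Case A.** If some unprocessed agent starts at a discovered vertex, take the earliest such vertex in the list as the link, and choose an unprocessed agent that starts there.
- **Case B.** Otherwise, take as the link the earliest vertex in the list that lies on the segment of an unprocessed agent, and choose such an agent. One exists by connectivity.

For the $i$-th agent, record the position $p_i$ of the link in the list and the agent's route $r^i$. Also record the numbers $a_i$ and $b_i$ of undiscovered vertices on its segment before and after the link. Append these vertices to the list in route order. In Case A we have $a_i=0$. In Case B the start vertex is undiscovered, so $a_i\ge1$.

The record determines $U$ and all start types. Indeed, given the current list, the appended vertices are the $a_i$ nearest undiscovered vertices before the link on $r^i$, and the $b_i$ nearest after it. The agent starts at the link if $a_i=0$, and at the farthest of those $a_i$ vertices otherwise.

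**Counting.** The $2m$ numbers $a_i,b_i$ sum to $u-1$, so there are at most $2^{u+2m}$ choices for them. They determine which case applies at each step.

Within each case, the positions $p_i$ are nondecreasing, because the set of unprocessed agents shrinks and the list grows only at its end. There are at most $2^{u+\ell}$ nondecreasing sequences of length $\ell$ in $\{1,\ldots,u\}$. This gives at most $2^{2u+m}$ choices for the positions. Altogether, there are at most $8^{m+u}$ choices for the numbers $(p_i,a_i,b_i)_{i\le m}$.

**Probability of a record.** Each of its agents is either initially present or enters during the round. The entries are Poisson and independent of the initial configuration. By (1) and the factorial moments of the Poisson distribution, distinct agents with the prescribed start types exist with probability at most
$$\prod_{i=1}^m(\lambda_{r^i}+\tau\lambda_{r^i})\le\prod_{i=1}^m2\lambda_{r^i}.$$

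The witness also requires $k(U)\ge\kappa:=\max\{0,u/2-m\}$. For the set $U$ determined by the record, $k(U)$ is Poisson with mean $\tau u$ and is independent of the agents of the round. By Markov's inequality,
$$\Pr[k(U)\ge\kappa]\le\tau^{\kappa}\,\mathbb E\,\tau^{-k(U)}\le\tau^\kappa e^u .$$

**Summing.** Fix the numbers $(p_i,a_i,b_i)_{i\le m}$, and sum over the routes from last to first. The $i$-th link is determined by the earlier routes, and $r^i$ passes through it. Hence the sum of $2\lambda_{r^i}$ is at most $\tau$. For $i=1$ the link is $v$, and the sum is at most $2\lambda(v)$.

Put $n=m+u$. Since $m+\kappa=\max\{m,u/2\}\ge n/3$, the total probability for the pair $(m,u)$ is at most
$$\frac{2\lambda(v)}{\tau}\,8^ne^u\tau^{m+\kappa}\le\frac{2\lambda(v)}{\tau}\big(8e\tau^{1/3}\big)^n\le\frac{2\lambda(v)}{\tau}\,4^{-n}.$$
At most $2^{n-1}$ pairs $(m,u)$ have sum $n$. Summing over $n\ge s$ proves the lemma. ∎

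### 7.3 Proof of Theorem 2

Choose $c$ so that $\rho\le\tau^2/(2B)$. Then $\lambda(v)\le\tau/2$ for all $v$. Let $L=\sum_v\lambda(v)$, and note that $\Lambda\le L\le N\Lambda$ and $L\le N\tau/2$.

The configurations at the starts of rounds form a finite, irreducible, aperiodic Markov chain with stationary law $\pi$. Long-run averages over rounds may therefore be computed under $\pi$.

**Duration of a round.** Let $S$ be the number of steps needed to execute a round that starts with law $\pi$. Routes are simple, so a cluster with $m$ agents, territory $U$ and size at most $s$ makes at most $m(|U|+1)\le s^2$ advances. Its execution time is at most the sum of $1+\xi$ over these advances. Since $\mathbb E\,2^\xi\le2$, this sum exceeds $3s^2$ with conditional probability at most $2^{s^2}2^{-2s^2}\le2^{-s}$.

By (1), the expected number of agents of the round, and hence of clusters, is at most $L+\tau\Lambda\le2L$. Applying Lemma 4 to the larger clusters gives
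$$\Pr[S>3s^2]\le\Big(\frac{2L}{\tau}+2L\Big)2^{-s}\le\frac{3L}{\tau}\,2^{-s}.$$
Let $X=\max\{0,S-B/2\}$. Since $B/2=3\sigma^2$,
$$\mathbb EX\le\sum_{s\ge\sigma}3(2s+1)\Pr[S>3s^2]\le\delta L,\qquad \delta:=\frac{9(4\sigma+6)}{\tau}\,2^{-\sigma}.\tag{2}$$
We fix $K$ large enough that, for all $N\ge2$,
$$N2^{-\sigma}+2N^2\delta/\tau\le N^{-10}.\tag{3}$$

**Late rounds.** Write $S_j$ and $X_j$ for the values in round $j$. Call round $j$ *late* if it finishes after time $(j+1)B$.

Suppose that a maximal run of late rounds begins with round $i$. That round starts exactly at time $iB$. Hence, for every $j$ in the run,
$$(j-i+1)B<\sum_{\ell=i}^jS_\ell\le\sum_{\ell=i}^jX_\ell+(j-i+1)\frac B2 .$$
It follows that $(j-i+1)B<\sum_{\ell=i}^jS_\ell\le2\sum_{\ell=i}^jX_\ell$. Summing over runs, for every $J$,
$$B\cdot\#\{j\le J: j\text{ late}\}\le\sum_{j\le J,\ j\text{ late}}S_j\le2\sum_{j\le J}X_j.\tag{4}$$

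**Virtual travel time.** While an agent is on the graph, the rings at its current vertex form a Poisson process of rate $1$, and each ring advances it. Its virtual travel time is therefore stochastically dominated by a sum of $|r|$ independent exponential variables of mean $1$. Call the agent *slow* if this time exceeds $2(|r|+\sigma)$. The exponential moment with parameter $1/2$ gives
$$\Pr[\text{slow}]\le2^{|r|}e^{-|r|-\sigma}\le2^{-\sigma}.\tag{5}$$

**Item 1.** Virtual travel times and round durations are almost surely finite, so every request is served. Round $J$ finishes at time
$$(J+1)B+\max_{i\le J}\sum_{\ell=i}^J(S_\ell-B).$$
By (2) and (3), $\mathbb ES<B$. The strong law for finite Markov chains then shows that the maximum is $o(J)$ almost surely. When round $J$ finishes, all agents requested before time $JB$ have entered, and at most $N$ of them remain. Thus the number of unfinished requests at time $T$ is $o(T)$.

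**Item 2.** Consider an agent requested at time $t$ that is not slow. It leaves in a round
$$j\le t/B+2(|r|+\sigma)/\tau+1 .$$
If this round is not late, the agent leaves by time
$$(j+1)B\le t+2B+2B(|r|+\sigma)/\tau=t+O\big((|r|+\log N)\log^2N\big).$$

At most $N$ agents leave in one step. By (2) and (4), the expected number that leave during late rounds is, in the long run, at most $2N\delta L$ per round. The expected number of requests per round is $\tau\Lambda$. Together with (5), the fraction of requests that miss the deadline is at most
$$2^{-\sigma}+\frac{2N\delta L}{\tau\Lambda}\le2^{-\sigma}+\frac{2N^2\delta}{\tau}\le N^{-10}.$$

**Item 3.** By (2) and (4), the long-run fraction of late rounds is at most $2\delta L/B$. By Lemma 4, the fraction of rounds with a witness of size at least $\sigma$ is at most $N2^{-\sigma}$. By (3), these sum to at most $N^{-10}$. It remains to show that a round with no such witness is local.

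Fix $v$, and let $A$ be the set of agents that start within distance $\sigma$ of $v$. Compare the full simulation with the simulation of $A$ alone, using the same rings. Lemma 3 holds for both. Thus every cluster of either simulation is a witness and has size less than $\sigma$. In particular, the local simulation reads at most $\sigma$ vertices of each route.

If no cluster of either simulation visits $v$, there is nothing more to prove. Otherwise, form a graph on the clusters of both simulations, joining two clusters when their territories intersect. Let $\Gamma$ be the component containing the clusters that visit $v$. Let $A'$ be its set of agents and $U$ the union of its territories.

If an agent occurs in both simulations, its two traces start at the same vertex. So either both of its clusters lie in $\Gamma$, or neither does. Assign to each agent of $A'$ the longer of its traces. These segments have a connected intersection graph, and their union is $U$. Within one simulation, clusters have disjoint agents and disjoint territories. Summing Lemma 3(b) over $\Gamma$ therefore gives
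$$|U|\le2\,(|A'|+k(U)).$$

We have obtained a witness, so $|U|<\sigma$. Since $U$ is connected and contains $v$, it lies within distance $\sigma$ of $v$, and $A'\subseteq A$. Hence $A'$ is a union of clusters in both simulations. By Lemma 3(a), it moves in both exactly as it would alone. Every cluster visiting $v$ belongs to $\Gamma$, so the two simulations agree on that cluster and its operations. ∎
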